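# Tree Growth Determines the Minimax Prediction Rate of Stable Variable-Memory Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Csiszár and Shields [5] found the minimax redundancy of renewal and Markov renewal processes. Han, Jiang, and Wu [9] obtained the $n^{-1/2}$ Kullback–Leibler (KL) prediction rate for renewal processes, now attainable in polynomial time [4, 12]. We show that these rates are instances of one law, valid for every stable binary context tree. Let $S(L)$ count the internal nodes of depth less than $L$, and let $L_n$ be the least $L$ with $LS(L)\ge n$. The minimax next-symbol risk over all stationary processes compatible with the tree lies between $c/L_n$ and $C\log n/L_n$, with absolute constants and no mixing or positivity assumption. For the tree of any subshift with doubling factor complexity, the risk is $\Theta(1/L_n)$ and the redundancy is $\Theta(n/L_n)$. A single polynomial-time predictor, which is told nothing about the tree, attains all of these upper bounds. It follows that the possible rate exponents of stable trees form exactly the set $[0,1/3]\cup\{1/2,1\}$. We also prove that the minimax risk of a stable tree converges to its topological entropy, and that the lower bound can fail by a polynomial factor without stability.

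## 1 Introduction

A renewal process remembers its past for as long as that past consists of zeros. Replacing the all-zero words by another set of words closed under taking factors gives a *stable context tree* [3]. There are uncountably many such models, and most have no parametrization by independent gaps. We ask which feature of the memory structure fixes the optimal prediction rate, and whether an efficient predictor needs to know that structure.

For finite trees, redundancy is governed by the number of parameters [13, 20]. For infinite trees, optimal rates are known in particular families, notably renewal and Markov renewal processes [5, 6, 9]. Their lower bounds use explicit gap distributions, and the efficient predictors of [4, 12] rest on the combinatorics of integer partitions. Context-tree weighting (CTW) applies to every tree, but it loses a logarithmic factor already on renewal processes [7].

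**Contributions.** We answer both questions in terms of the growth of the tree.

- We prove a minimax lower bound for each individual stable tree, with an absolute constant. It covers both fixed-time prediction and expected redundancy.
- We match it within $O(\log n)$ by one polynomial-time predictor. This determines the rate exponent of every stable tree and shows that no exponent lies in $(1/3,1/2)$ or $(1/2,1)$.
- The same predictor is optimal within a constant factor on the tree of every subshift with doubling complexity. Thus complexity $\ell^\kappa$ gives risk $\Theta(n^{-1/(\kappa+2)})$, and ignorance of the tree does not change the order. Markov renewal processes of all orders are special cases.
- We identify the limit of the minimax risk with the topological entropy. A stable tree therefore admits uniformly consistent prediction exactly when its growth is subexponential.

Section 2 states the results. Section 3 builds the predictor, Section 4 explains its guarantees, and Section 5 discusses earlier work and what remains open. The appendices prove the two regret bounds, the lower bound, the entropy limit, and the classification.

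## 2 Model, critical depth, and main result

Words are binary and are written in time order, $\varnothing$ is the empty word, and logarithms are natural. We write $d(p\|q)$ for the KL divergence between Bernoulli laws.

A *context tree* is a nonempty set $\mathcal T$ of words that is closed under taking suffixes. Its elements are the internal nodes, and the children of $w$ are $0w$ and $1w$. Its *contexts* are the elements of
$$\partial\mathcal T:=\{bw\notin\mathcal T:\ b\in\{0,1\},\ w\in\mathcal T\}.$$
A past ends in at most one context, and a finite tree has $|\mathcal T|+1$ contexts.

Let $\mathcal P(\mathcal T)$ consist of the two-sided stationary binary processes $P$ such that, for each $s\in\partial\mathcal T$, the probability $P(X_1=1\mid X_{-\infty}^0)$ is almost surely constant on the event that the past ends in $s$. Nothing is required on pasts that end in no context.

The tree is *stable* if it is also closed under taking prefixes. A stable tree is *extendable* if each $w\in\mathcal T$ has an extension $wa\in\mathcal T$. The set of factors of any nonempty subshift has both properties. Write $\mathcal T_\ell$ and $\mathcal T_{<L}$ for the nodes of length $\ell$ and of length less than $L$, and put
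$$p(\ell):=|\mathcal T_\ell|,\qquad S(L):=|\mathcal T_{<L}|,\qquad L_n:=\min\{L\ge1: LS(L)\ge n\}.$$
We call $L_n$ the *critical depth*. For $n\ge2$ it satisfies $2\le L_n\le n$. A tree is *$D$-regular* if it is stable and extendable and $p(2\ell)\le Dp(\ell)$ for all $\ell\ge1$.

The risk of a predictor $q$, the minimax risk, and the minimax redundancy are
$$\mathcal R_n(q,P):=\mathbb E_P\, d\big(P(X_{n+1}=1\mid X_1^n)\,\|\,q(X_1^n)\big),$$
$$\mathfrak R_n(\mathcal T):=\inf_q\sup_{P\in\mathcal P(\mathcal T)}\mathcal R_n(q,P),\qquad \mathfrak D_n(\mathcal T):=\inf_Q\sup_{P\in\mathcal P(\mathcal T)}D_{\rm KL}(P^n\|Q),$$
where $P^n$ is the law of $X_1^n$.

Given $x=x_1^n$ and a word $w$, let $y_w$ list, in time order, the symbols $x_{t+1}$ with $0\le t<n$ for which $x_1^t$ ends in $w$. We say that $w$ is *visited* if $y_w$ is nonempty. Let $\mathrm{ML}(y)$ be the maximal Bernoulli likelihood of $y$, with $\mathrm{ML}(\varnothing)=1$, and define
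$$M_{\mathcal T}(x):=\prod_{s\in\partial\mathcal T}\mathrm{ML}(y_s).$$
The chain rule gives $P^n(x)\le M_{\mathcal T}(x)$ for all $P\in\mathcal P(\mathcal T)$.

**Question 2.1.** What is the order of $\mathfrak R_n(\mathcal T)$ for a general stable tree, and can one polynomial-time predictor attain it without knowing $\mathcal T$?

**Theorem 2.2 (The critical-depth law).** *There are probability assignments $Q_n$ on $\{0,1\}^n$ and predictors $\widehat q_n$, independent of the tree and exactly computable in polynomial bit time, with the following properties. Put $\mathrm{Reg}_n(\mathcal T):=\max_x\log(M_{\mathcal T}(x)/Q_n(x))$, and let $n\ge2$.*

*(i) For every context tree,*
$$\max\Big\{n\sup_{P\in\mathcal P(\mathcal T)}\mathcal R_n(\widehat q_n,P),\ \mathfrak D_n(\mathcal T)\Big\}\le \mathrm{Reg}_n(\mathcal T)\le C\,\frac{n\log n}{L_n}.$$

*(ii) For every stable tree,*
$$\min\{n\,\mathfrak R_n(\mathcal T),\ \mathfrak D_n(\mathcal T)\}\ge c\,\frac n{L_n}.$$

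*(iii) For every $D$-regular tree, $\mathrm{Reg}_n(\mathcal T)\le C_D\,n/L_n$. Hence*
$$\mathfrak R_n(\mathcal T)=\Theta_D(1/L_n),\qquad \mathfrak D_n(\mathcal T)=\Theta_D(n/L_n).$$

*The constants $c,C>0$ are absolute, and $C_D$ depends only on $D$.*

For an infinite stable tree, $p$ is submultiplicative, so the topological entropy
$$h(\mathcal T):=\lim_\ell \ell^{-1}\log p(\ell)=\inf_{\ell\ge1}\ell^{-1}\log p(\ell)$$
exists. Set $h(\mathcal T)=0$ for a finite tree.

**Theorem 2.3 (Entropy limit).** *For every stable tree, both $\mathfrak R_n(\mathcal T)$ and the worst-case risk of $\widehat q_n$ converge to $h(\mathcal T)$.*

**Corollary 2.4 (The spectrum of rates).** *Let $\mathcal T$ be stable, with growth degree $g:=\limsup_L\log S(L)/\log L\in[0,\infty]$. Then*
$$\liminf_{n\to\infty}\frac{-\log\mathfrak R_n(\mathcal T)}{\log n}=\frac1{g+1}.$$
*As $\mathcal T$ varies, this exponent takes exactly the values $[0,1/3]\cup\{1/2,1\}$. Every infinite stable tree has $\mathfrak R_n\ge cn^{-1/2}$, and every stable tree with unbounded $p$ has $\mathfrak R_n\ge cn^{-1/3}$.*

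**Proof architecture.** There are about $S(L)$ parameters at depths up to $L$. Stability lets a process reach any of them in $L$ steps, so a sample of length $n$ can probe about $n/L$ of them. The lower bound makes this count rigorous by putting a Dirichlet prior on a circulation of small electrical resistance. For the upper bound, a counting argument controls the loss from truncating the tree. A lazy version of CTW then pays for a deep context only when that context departs from a default symbol.

## 3 Construction and exact sequential algorithm

The assignment modifies unbounded-depth CTW [19, 20] in three ways. Nodes inherit a default symbol, leaves learn nothing until that default first fails, and the stopping probability decreases with depth.

Fix $n\ge2$ and a scale $R\in\{2,4,\dots,2^{\lceil\log_2n\rceil}\}$. Given a default $a\in\{0,1\}$, call $1-a$ an *exception*. Let $B_a$ be the memoryless assignment that gives each exception probability $1/R$.

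The *lazy estimator* $\Lambda_{a,\ell}$ agrees with $B_a$ up to and including the first exception. If $y=a^i(1-a)y'$, where $y'$ has $k'$ exceptions and $m'$ defaults, then
$$\Lambda_{a,\ell}(y):=\Big(1-\frac1R\Big)^{i}\frac1R\int_0^1\theta^{k'}(1-\theta)^{m'}\,\frac{1+(\ell+1)(1-\theta)^\ell}{2}\,d\theta. \tag{3.1}$$
This is a sequential probability assignment. Put
$$\gamma_\ell:=2^{-1-\lfloor\sqrt{\ell/R}\rfloor},\qquad \eta:=\frac1{n^2+1}.$$

Independently, give each word $w$ a *stop mark* with probability $\gamma_{|w|}$ and a *switch mark* with probability $\eta$. Its label $a(w)$ is the parity of the number of switch marks on its suffixes, including $w$ and $\varnothing$.

A configuration of marks predicts $x_{t+1}$ as follows. If $x_1^t$ has a suffix with a stop mark, take the shortest such suffix $s$ and apply $\Lambda_{a(s),|s|}$ to the symbols that followed the earlier occurrences of $s$. Otherwise use $B_{a(x_1^t)}$. Let $Q_{n,R}$ be the mixture over configurations, and let $Q_n$ be the uniform average of $Q_{n,R}$ over the scales.

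To evaluate the mixture, set $y_w^\circ=x_{|w|+1}$ if $w$ is a proper prefix of $x$, and $y^\circ_w=\varnothing$ otherwise. Conditioning on the two marks at $w$ gives
$$\begin{aligned}
F_a(w)&=\gamma_{|w|}\Lambda_{a,|w|}(y_w)+(1-\gamma_{|w|})B_a(y_w^\circ)\,G_a(0w)\,G_a(1w),\\
G_a(w)&=(1-\eta)F_a(w)+\eta F_{1-a}(w).
\end{aligned}\tag{3.2}$$
Both quantities equal one at unvisited nodes, and $Q_{n,R}(x)=G_0(\varnothing)$. Every configuration is sequential, so running (3.2) on a prefix of $x$ returns the marginal mass of that prefix.

The fixed-time predictor is the suffix average of [8, 9]:
$$\widehat q_n(x):=\frac1n\sum_{t=0}^{n-1}Q_n\big(X_{t+1}=1\mid X_1^t=x_{n-t+1}^n\big). \tag{3.3}$$

**Proposition 3.1 (Computation).** *The conditionals of $Q_n$ along one word take $O(n^2\log n)$ rational operations, and $\widehat q_n$ takes $O(n^3\log n)$. All operands have polynomial bit length.*

*Proof.* Appending $x_{t+1}$ changes (3.2) only at the $t+1$ suffixes of $x_1^t$. With stored counts and the two beta integrals in (3.1), each node needs $O(1)$ operations per scale. This gives both operation counts.

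At most $n^2$ nodes are visited. The local factors at a node have a common denominator of $O(n\log n)$ bits. Each value in (3.2) lies in $[0,1]$, and its denominator divides the product of these local denominators. The averages and ratios in (3.3) preserve polynomial length. ∎

## 4 Statistical guarantees

The envelope $M_{\mathcal T}$ also dominates the likelihood conditional on the infinite past. This lets us convert regret into risk without a separate memory term.

**Lemma 4.1 (From regret to risk).** *For every tree and every $P\in\mathcal P(\mathcal T)$,*
$$\mathcal R_n(\widehat q_n,P)\le\frac1n\,\mathbb E_P\log\frac{M_{\mathcal T}(X_1^n)}{Q_n(X_1^n)}.$$

*Proof.* Put $\vartheta_t=P(X_{t+1}=1\mid X_{-\infty}^t)$. Convexity of $d$ in each argument and stationarity give
$$\begin{aligned}
\mathcal R_n(\widehat q_n,P)\le\mathbb E\,d(\vartheta_n\|\widehat q_n)
&\le\frac1n\sum_{t=0}^{n-1}\mathbb E\,d\big(\vartheta_t\|Q_n(1\mid X_1^t)\big)\\
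&=\frac1n\mathbb E\log\frac{\prod_{t=0}^{n-1}P(X_{t+1}\mid X_{-\infty}^t)}{Q_n(X_1^n)}.
\end{aligned}$$
The factors for which $X_1^t$ ends in a context $s$ multiply to at most $\mathrm{ML}(y_s)$. All other factors are at most one. ∎

The main regret estimate, proved in Appendix A, is that for every tree and every $L\ge1$,
$$\mathrm{Reg}_n(\mathcal T)\le C\,S(L)\log n+\frac nL\log\big(1+L^2p(L)\big). \tag{4.1}$$
Taking $L=L_n-1$ gives Theorem 2.2(i).

Both terms of (4.1) contain a logarithm, and Appendix B removes both on regular trees. At depth about $L$, the contexts fall into $2p(L)$ chains, along each of which the visit counts decrease as in a survival table. Consequently few contexts have a high exception frequency, and the others carry only $O(n/L)$ exceptions in total. The resulting costs are summable on both sides of the critical depth.

Table 1 lists some cases. The same predictor attains every row.

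*Table 1: Consequences of Theorem 2.2(ii) and (iii).*

| Internal nodes | $p(\ell)$ | Risk | Redundancy |
|---|---|---|---|
| All-zero words (renewal) | $1$ | $\Theta(n^{-1/2})$ | $\Theta(n^{1/2})$ |
| Words with at most $k$ ones (order-$k$ Markov renewal) | $\Theta(\ell^k)$ | $\Theta(n^{-1/(k+2)})$ | $\Theta(n^{(k+1)/(k+2)})$ |
| Factors of a Sturmian word or of the Thue–Morse word | $\Theta(\ell)$ | $\Theta(n^{-1/3})$ | $\Theta(n^{2/3})$ |
| Factors of any subshift of the stated complexity | $\Theta(\ell^\kappa)$ | $\Theta(n^{-1/(\kappa+2)})$ | $\Theta(n^{(\kappa+1)/(\kappa+2)})$ |

The lower bound must work with no explicit formula for the stationary law. Perturbing many transition probabilities at once could move the stationary mass away from the perturbed contexts. It could also trap the process in a small region, where prediction is easy. Appendix C rules out both effects. It chooses a circulation that joins every context to one hub by a path of bounded resistance, and uses that circulation as the parameter of a Dirichlet prior. Time reversal then controls the stationary law, while the same paths control return counts.

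The hard processes are finite-order Markov chains with positive transition probabilities. In the first two rows of Table 1 they are therefore ordinary renewal or Markov renewal processes with finite mean gaps.

## 5 Related work, scope, and limitations

### 5.1 Coding, prediction, and context trees

Context-tree sources originate with Rissanen [13]. Cénac et al. [3] study stationary measures of stable trees, and we use their term without their restriction to countably many infinite branches. Oliveira [11] gives adaptive estimators for unbounded contexts, with renewal guarantees under a moment condition.

The redundancy orders in the first two rows of Table 1 are due to Csiszár and Shields [5], with a refinement for renewal processes in [6]. The risk in the first row is due to [9]. The manuscript [12], which prompted this work, attains that risk by a dynamic program over gap multisets. Chen and Ma [4] attain it in $O(n^3)$ arithmetic operations with a type-based code. Both algorithms are specific to renewal processes. Garivier [7] showed that CTW adapts to renewal and Markov renewal processes up to a logarithm. To our knowledge, the lower bound for arbitrary stable trees, the classification of exponents, the entropy limit, and constant-factor adaptation over regular trees are new.

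Several tools are borrowed.

- The recursive mixture comes from CTW [19, 20]. Giving deterministic contexts special treatment is also the purpose of the zero-redundancy estimator described in [18].
- Lemma A.3 is an individual-sequence relative of the short-memory argument of Sharan et al. [17].
- Time reversal of Dirichlet environments is due to Sabot [14] (see also [16]). So is its use in bounding moments of invariant measures [15].
- The choice of circulation in Lemma C.2 follows the optimal-design argument of Kiefer and Wolfowitz [10].
- The combinatorial gap behind Corollary 2.4 is the Morse–Hedlund-type theorem in [2]. Its algebraic counterpart is Bergman's gap theorem.

### 5.2 Scope and limitations

For stable trees that are not regular, our bounds differ by a factor $O(\log n)$. This factor cannot simply be deleted from the upper bound. Binary second-order Markov chains have $L_n=\Theta(n)$ and risk $\Theta(\log n/n)$ [8], and the full infinite tree has $L_n=\Theta(\log n)$ and limiting risk $\log2$. We do not determine the exact order for every irregular tree.

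Stability is needed for the lower bound. Proposition E.1 gives an unstable tree with the same growth as the renewal tree and risk $O(\log^2n/n)$. We have no classification of unstable trees. We treat only the binary alphabet, and we have not optimized constants or running times.

## A Regret on an arbitrary tree

Fix $x\in\{0,1\}^n$. We bound in turn the cost of one leaf, of a finite labeled tree, and of truncation.

For a word $s$ with label $a(s)$, let $N_s$ be the length of $y_s$ and $k_s$ its number of exceptions. Define
$$\Delta_s:=\log\frac{(1-1/R)^{N_s}\,\mathrm{ML}(y_s)}{\Lambda_{a(s),|s|}(y_s)}.$$

**Lemma A.1 (One leaf).** *If $k_s\ge1$, then for both $j=0$ and $j=|s|$,*
$$\Delta_s\le\log\frac{2k_sR}{j+1}+\sum_{i=N_s-k_s+1}^{N_s}\log\Big(1+\frac ji\Big).$$
*In particular, $\Delta_s\le\log(2nR)$.*

*Proof.* Write $N=N_s$ and $k=k_s$. The prior density in (3.1) is at least $(j+1)(1-\theta)^j/2$, and
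$$\int_0^1\theta^{k-1}(1-\theta)^{N-k+j}\,d\theta=\frac1{k\binom{N+j}{k}}.$$
Hence
$$\Lambda_{a(s),|s|}(y_s)\ge\frac{(1-1/R)^N(j+1)}{2Rk\binom{N+j}k}.$$
Now use $\mathrm{ML}(y_s)\le1/\binom Nk$ and $\binom{N+j}k/\binom Nk=\prod_{i=N-k+1}^N(1+j/i)$. ∎

**Lemma A.2 (A finite labeled tree).** *Let $\mathcal J$ be a finite tree, with arbitrary labels $a(w)$ on $\mathcal J\cup\partial\mathcal J$. Let $\phi$ count the nodes whose label differs from their parent's, where the root is compared with $0$. Let $\beta$ count the $w\in\mathcal J$ with $y_w^\circ=1-a(w)$. Then*
$$\begin{aligned}
\log\frac{M_{\mathcal J}(x)}{Q_{n,R}(x)}\le{}&1+\frac{2n}R+\phi\log(n^2+1)+\beta\log R+2\sum_{w\in\mathcal J}\gamma_{|w|}\\
&+\sum_{s\in\partial\mathcal J:\ k_s\ge1}\Big(\log\frac1{\gamma_{|s|}}+\Delta_s\Big).
\end{aligned}\tag{A.1}$$

*Proof.* Keep only the configurations with three properties:

- no node of $\mathcal J$ has a stop mark;
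- every $s\in\partial\mathcal J$ with $k_s\ge1$ has a stop mark;
- a visited node has a switch mark exactly when it is counted by $\phi$.

At most $n^2$ nodes are visited, $(1-\eta)^{n^2}\ge e^{-1}$, and $1-\gamma\ge e^{-2\gamma}$ for $\gamma\le1/2$. These configurations therefore have total probability at least
$$e^{-1}\eta^\phi\exp\Big(-2\sum_{w\in\mathcal J}\gamma_{|w|}\Big)\prod_{s\in\partial\mathcal J:\ k_s\ge1}\gamma_{|s|}.$$
In each of them, the visited nodes of $\mathcal J\cup\partial\mathcal J$ carry the prescribed labels, and the visited descendants of a context inherit its label.

Each symbol of $x$ belongs to exactly one of the strings $y_s$ with $s\in\partial\mathcal J$ or $y_w^\circ$ with $w\in\mathcal J$. If $k_s\ge1$, the string $y_s$ receives probability $\Lambda_{a(s),|s|}(y_s)$. If $k_s=0$, no rule at or below $s$ ever sees an exception. Every symbol of $y_s$ then receives $1-1/R$, wherever the deeper stop marks lie.

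Thus each retained configuration gives $x$ probability at least
$$(1-1/R)^nR^{-\beta}M_{\mathcal J}(x)\exp\Big(-\sum_{k_s\ge1}\Delta_s\Big).$$
Multiply the two bounds and use $(1-1/R)^n\ge e^{-2n/R}$. ∎

**Lemma A.3 (Loss at deep positions).** *Let $\mathcal W\subseteq\{0,1\}^L$. Let $\mathcal A$ be a set of words, none a suffix of another, each ending in an element of $\mathcal W$. Then*
$$\sum_{s\in\mathcal A}\log\frac1{\mathrm{ML}(y_s)}\le\frac nL\log\big(1+L^2|\mathcal W|\big).$$

*Proof.* Let $\mathcal F$ be the set of factors of length less than $L$ of words in $\mathcal W$, so that $|\mathcal F|\le L^2|\mathcal W|$. Put
$$\sigma(u):=1+|\{v\in\mathcal F:u\text{ is a prefix of }v\}|.$$
For $u\in\mathcal F$ we have $\sigma(u)=\sigma(u0)+\sigma(u1)$. Hence, for $w\in\mathcal W$,
$$\nu(a\mid w):=\frac1L\sum_{u\text{ a proper suffix of }w}\frac{\sigma(ua)}{\sigma(u)}$$
is a probability distribution in $a$.

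On each $y_s$, the rule $\nu$ is a single Bernoulli law, so its loss is at least $-\log\mathrm{ML}(y_s)$. By Jensen's inequality, its total loss on these strings is at most
$$\frac1L\sum_{i=1}^n\ \sum_{\substack{i-1\le t<n\\ x_i^t\in\mathcal F}}\log\frac{\sigma(x_i^t)}{\sigma(x_i^{t+1})},$$
where we have included some additional nonnegative terms. The set $\mathcal F$ is closed under prefixes, so each inner sum telescopes to at most $\log\sigma(\varnothing)$. ∎

The contexts of $\mathcal T_{<L}$ are the contexts of $\mathcal T$ of length at most $L$, together with the words of $\mathcal T_L$. Taking $\mathcal A=\mathcal W=\mathcal T_L$ gives
$$\log\frac{M_{\mathcal T}(x)}{M_{\mathcal T_{<L}}(x)}\le\frac nL\log\big(1+L^2p(L)\big). \tag{A.2}$$

*Proof of (4.1) and Theorem 2.2(i).* Apply Lemma A.2 to $\mathcal J=\mathcal T_{<L}$, with all labels zero and the largest scale $R\in[n,2n)$. Then $\phi=0$ and $\beta\le S(L)$. There are $S(L)+1$ contexts, and each visited one has $\gamma_{|s|}=1/2$. By Lemma A.1, the right side of (A.1) is $O(S(L)\log n)$. Averaging over scales adds $\log\lceil\log_2n\rceil$, and (A.2) completes the proof of (4.1).

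For $L=L_n-1$ we have $S(L)<n/L\le2n/L_n$ and $p(L)\le S(L)+1\le2n$. This gives the regret bound in part (i). The remaining inequalities follow from Lemma 4.1 and $P^n\le M_{\mathcal T}$. ∎

## B Removing the logarithm on regular trees

This appendix proves Theorem 2.2(iii). Here $C$ denotes constants depending only on $D$.

Extendability makes $p$ nondecreasing. Hence
$$\lceil L/2\rceil\, p(\lfloor L/2\rfloor)\le S(L)\le Lp(L).$$
Let $R$ be the least power of two with $R\ge L_n$, and put $U:=n/R$. The inequalities $(L_n-1)S(L_n-1)<n\le L_nS(L_n)$ and doubling give
$$Rp(R)\le CU,\qquad n\le R^2p(R)\le R^C. \tag{B.1}$$

Let $H$ be the least power of two with $H\ge R\log_2n$. Doubling and (B.1) imply
$$p(H)\sqrt H\,(1+\log n)^2\le Cp(R)\sqrt R\,(1+\log R)^C\le CU. \tag{B.2}$$
Also $\log(1+H^2p(H))\le C\log n$, so truncation at depth $H$ costs at most $CU$ by (A.2). The cost of averaging over scales is covered by (B.2). It remains to bound (A.1) by $CU$ for $\mathcal J=\mathcal T_{<H}$.

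### B.1 Labels and internal nodes

For $w\in\mathcal T$, set $a(w)=0$ if $w0\in\mathcal T$, and $a(w)=1$ otherwise. Then $wa(w)\in\mathcal T$. Give each context $bw\in\partial\mathcal T$ the label $a(w)$.

Call $w$ *special* if both $w0$ and $w1$ belong to $\mathcal T$. Exactly $p(\ell+1)-p(\ell)$ words of length $\ell$ are special, so $\mathcal J$ contains $p(H)-1$ special words.

If $bw\in\mathcal T$ and $a(bw)\ne a(w)$, then $w$ is special, because $wa(bw)$ is a suffix of $bw\,a(bw)\in\mathcal T$. Thus $\phi\le2p(H)$.

A prefix of $x$ counted by $\beta$ is either special or the longest prefix of $x$ in $\mathcal T$. Thus $\beta\le p(H)$. By (B.2), the terms of (A.1) containing $\phi$ and $\beta$ total at most $CU$.

Grouping depths by $j=\lfloor\sqrt{\ell/R}\rfloor$ gives
$$\sum_{w\in\mathcal J}\gamma_{|w|}\le\sum_{j\ge0}2^{-j}(j+1)^2R\;p\big((j+1)^2R\big)\le CRp(R)\le CU.$$

Only the last sum in (A.1) remains. Each of its terms is at most $C\log n$, by Lemma A.1 and $\log(1/\gamma_H)\le1+\sqrt{H/R}$. The words of $\mathcal T_H$ and the at most two contexts of length one therefore cost at most $CU$.

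### B.2 Chains and exception counts

For $L\in\{2,4,\dots,H\}$, let $\mathcal C_L$ consist of the contexts $s\in\partial\mathcal T$ with $L/2<|s|\le L$ and $k_s\ge1$. Then $|\mathcal C_L|\le Lp(L)$.

**Lemma B.1 (Chains).** *The set $\mathcal C_L$ splits into at most $2p(L)$ classes, within each of which the integer intervals $(N_s-k_s,N_s]$ are pairwise disjoint.*

*Proof.* Write $s=bw$. Starting from $w$, repeatedly append the label of the current word until reaching some $\widetilde w\in\mathcal T_L$. Classify $s$ by the pair $(b,\widetilde w)$.

Distinct members of a class have distinct lengths. If $s,s'$ lie in one class and $|s|<|s'|$, then $sa(s)$ is a prefix of $s'$. Every occurrence of $s'$ thus begins with an occurrence of $s$ followed by its default. Hence $N_{s'}\le N_s-k_s$. ∎

Call $s\in\mathcal C_L$ *hot* if $k_s/N_s>L^{-1/2}$, and *cold* otherwise. Within one class,
$$\sum_s\frac{k_s}{N_s}\le\sum_{i=1}^n\frac1i\le1+\log n.$$
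So $\mathcal C_L$ has at most $2p(L)\sqrt L(1+\log n)$ hot contexts. Summing over $L$ and using (B.2), all hot contexts together cost at most $CU$.

Let $m_L$ be the number of cold contexts in $\mathcal C_L$, and let $K_L$ be their total number of exceptions. A cold context satisfies
$$\log\frac1{\mathrm{ML}(y_s)}\ge k_s\log\frac{N_s}{k_s}\ge\frac{k_s}2\log L.$$
Every word of $\mathcal C_L$ ends in a word of $\mathcal T_{L/2}$. Lemma A.3 and $p(L)\le L^C$ therefore give
$$K_L\le\frac{2}{\log L}\cdot\frac{2n}L\log\big(1+L^2p(L)\big)\le\frac{Cn}L. \tag{B.3}$$

### B.3 Summation over scales

Put $A_L:=2Lp(L)$ and $u:=L/R$. Suppose the cold contexts of one class carry $k$ exceptions. Their intervals are disjoint and $1+L/i$ decreases in $i$, so
$$\prod_s\prod_{i=N_s-k_s+1}^{N_s}\Big(1+\frac{|s|}i\Big)\le\prod_{i=1}^k\Big(1+\frac Li\Big)=\binom{k+L}L.$$
By Vandermonde's identity, the product of these bounds over the classes is at most $\binom{K_L+A_L}{A_L}$. The same identity gives
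$$\prod_{s\text{ cold}}2k_s\le\prod_{s\text{ cold}}(1+k_s)^2\le\binom{K_L+m_L}{m_L}^2\le\binom{K_L+A_L}{A_L}^2.$$
Lemma A.1 with $j=|s|$ now bounds the total cost of the cold contexts in $\mathcal C_L$ by
$$m_L\Big(1+\sqrt u+\log_+\frac2u\Big)+3\log\binom{K_L+A_L}{A_L}, \tag{B.4}$$
where $m_L\le\min\{K_L,A_L\}$.

We use $\log\binom{K+A}A\le A\log(e(1+K/A))$ and its symmetric version. Both upper bounds increase in $A$ and in $K$. By (B.3), $K_L\le CU/u$.

- If $u\le1$, then $A_L\le CUu$ by (B.1), and (B.4) is at most $CUu\log(2/u)$.
- If $u\ge1$, then $A_L\le CUu^C$ by doubling, and (B.4) is at most $C(U/u)(\sqrt u+\log(2u))$.

As $u$ runs over the powers of two, these bounds sum to at most $CU$. Hence $\mathrm{Reg}_n(\mathcal T)\le CU\le Cn/L_n$. ∎

## C A lower bound for every stable tree

The following statement uses one prior at all sufficiently late times. It therefore yields both lower bounds in Theorem 2.2(ii).

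**Theorem C.1 (Bayes risk).** *Let $\mathcal T$ be stable and let $K$ be an integer with $1\le K\le S(L)$. There is a prior $\Pi$ on $\mathcal P(\mathcal T)$ such that, for every $t\ge60000KL$ and every predictor $q$,*
$$\int\mathcal R_t(q,P)\,\Pi(dP)\ge\frac K{300\,t}.$$

### C.1 The context graph and its weights

Let $\mathcal J$ consist of the first $K$ words of $\mathcal T$ in order of length, with ties broken arbitrarily. It is a stable tree. The set $\mathcal V:=\partial\mathcal J$ has $K+1$ elements, all of length at most $L$.

For $s\in\mathcal V$ and $a\in\{0,1\}$, stability gives $sa\notin\mathcal J$. Hence $sa$ has a unique suffix in $\mathcal V$, and we draw an edge labeled $a$ from $s$ to that suffix. Call the edge set $\mathcal E$, and write $f^-$ and $f^+$ for the tail and head of an edge $f$. There are no parallel edges, since the head ends in the label.

Reading $s\in\mathcal V$ from any vertex leads to $s$, so the graph is strongly connected. Reading $0^L$ leads to a fixed vertex $o$, which has a loop labeled $0$.

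Positive transition probabilities $\theta=(\theta_f)$ define an irreducible chain $(Y_t)$ with stationary law $\pi$. Its edge labels form a stationary process $P_\theta$, and $Y_t$ is the suffix of $X_{-\infty}^t$ that lies in $\mathcal V$. Every context of $\mathcal T$ has a suffix in $\mathcal V$, so $P_\theta\in\mathcal P(\mathcal T)$.

**Lemma C.2 (A circulation of small resistance).** *Put $A:=2000KL$. There are edge weights $\alpha_f\ge4$, with equal incoming and outgoing total $\alpha_v$ at every vertex $v$, such that*
$$\alpha_o=A,\qquad\sum_{v\ne o}\alpha_v\le48KL.$$
*Moreover, each $v\ne o$ is reached from $o$ by a simple directed path $\Gamma_v$ with $\sum_{f\in\Gamma_v}1/\alpha_f\le1/4$.*

*Proof.* For the edge $e$ leaving $s$ with label $a$, consider the closed walk from $o$ that reads $sa0^L$. It uses $e$ and has length at most $3L$. Let $c_e(f)$ count its crossings of $f$.

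Maximize $\sum_f\log\lambda_f$ over the convex hull of the vectors $|\mathcal E|c_e$. The maximizer $\lambda$ is a positive circulation of total mass at most $3L|\mathcal E|\le12KL$. The derivative at $\lambda$ toward $|\mathcal E|c_e$ is nonpositive, which says that
$$\sum_f\frac{c_e(f)}{\lambda_f}\le1\qquad\text{for every }e.$$
In particular, $\lambda_e\ge1$. Take $\alpha=4\lambda$, and increase the weight of the loop at $o$ until $\alpha_o=A$. To obtain $\Gamma_v$, stop one of the walks through $v$ at its first visit to $v$ and erase its loops. ∎

### C.2 The stationary law under a Dirichlet prior

Let $\mathbb D$ be the law under which the rows of $\theta$ are independent Dirichlet vectors with parameters $\alpha_f$. Put
$$z_f:=\pi(f^-)\theta_f,\qquad\check\theta_f:=z_f/\pi(f^+),\qquad\rho_v:=\pi(v)/\pi(o).$$

We use the time-reversal theorem of Sabot [14, Lemma 1], in the form of [16, Proposition 1]. *On a finite strongly connected directed graph whose positive weights balance at every vertex, the vectors $(\check\theta_f)_{f^+=v}$, $v\in\mathcal V$, are independent under $\mathbb D$ and are Dirichlet with parameters $(\alpha_f)_{f^+=v}$.*

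**Lemma C.3 (Moments).** *For $v\ne o$ and $f\in\Gamma_v$,*
$$\mathbb E_{\mathbb D}\,\rho_v\le\frac{e\alpha_v}A,\qquad\mathbb E_{\mathbb D}\,\frac1{\rho_v}\le\frac{eA}{\alpha_v},\qquad\mathbb E_{\mathbb D}\,\frac{\pi(o)}{z_f}\le\frac{eA}{\alpha_f}.$$

*Proof.* Let $\xi$ be a Dirichlet coordinate divided by its mean, with parameter $a\ge4$ and total parameter $a'\ge a$. Then
$$\mathbb E\xi^2=\frac{(a+1)a'}{a(a'+1)}\le e^{4/a},\qquad\mathbb E\xi^{-2}=\frac{a^2(a'-1)(a'-2)}{a'^2(a-1)(a-2)}\le e^{4/a}.$$
For the last inequality, note that $-a\log((1-1/a)(1-2/a))$ decreases in $a$ and is below $4$ at $a=4$.

Define $\xi_f=\theta_f\alpha_{f^-}/\alpha_f$ and $\check\xi_f=\check\theta_f\alpha_{f^+}/\alpha_f$. Along a simple path the $\xi_f$ are independent, and so are the $\check\xi_f$. By Lemma C.2, a product of either family over any subset of $\Gamma_v$ has moments of orders $2$ and $-2$ at most $e$.

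Since $\pi(f^+)/\pi(f^-)=\theta_f/\check\theta_f$, we have
$$\rho_v=\frac{\alpha_v}A\,\frac{\prod_{f\in\Gamma_v}\xi_f}{\prod_{f\in\Gamma_v}\check\xi_f},\qquad\frac{z_f}{\pi(o)}=\frac{\alpha_f}A\,\frac{\prod_{f'\le f}\xi_{f'}}{\prod_{f'<f}\check\xi_{f'}},$$
with edges ordered along $\Gamma_v$. The Cauchy–Schwarz inequality gives all three bounds. ∎

### C.3 Occupation and posterior uncertainty

Let $N_v:=|\{0\le j<t:Y_j=v\}|$. Write $\mathbb P_u$ and $\mathbb E_u$ for the chain with fixed $\theta$ started at $u$.

**Lemma C.4 (Occupation).** *Fix $\theta$ and $v\ne o$, and put $r:=\sum_{f\in\Gamma_v}1/z_f$. Suppose that*
$$\sum_{u\ne o}\rho_u\le\frac12,\qquad r\le\frac t4,\qquad\alpha_v\le t\rho_v.$$
*Then*
$$\mathbb E_o\frac{\mathbf 1\{Y_t=v\}}{\alpha_v+N_v}\ge\frac1{40\,t}.$$

*Proof.* Let $\tau_u$ and $\tau_u^+$ denote hitting and return times, and put $\chi(u)=\mathbb P_u(\tau_v<\tau_o)$. This function is harmonic off $\{o,v\}$. Stationarity, followed by Cauchy–Schwarz along $\Gamma_v$, gives
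$$\pi(v)\,\mathbb P_v(\tau_o<\tau_v^+)=\frac12\sum_fz_f\big(\chi(f^+)-\chi(f^-)\big)^2\ge\frac1{2r}\ge\frac2t. \tag{C.1}$$
The same bound holds for the reversed chain $\check{\mathbb P}$, which has the same edge flows. For any finite irreducible chain, the left side of (C.1) equals $1/(\mathbb E_v\tau_o+\mathbb E_o\tau_v)$ [1, Corollary 2.8]. Hence $\check{\mathbb E}_v\tau_o\le t/2$ and $\check{\mathbb P}_v(\tau_o\le t)\ge1/2$.

Stationarity also gives $\mathbb P_o(Y_j=u)\le\rho_u$ for all $j$ and $u$, and therefore $\mathbb P_o(Y_j=o)\ge1/2$. Decompose at the last visit to $o$ and reverse the final segment:
$$\mathbb P_o(Y_t=v)=\sum_{j=1}^t\mathbb P_o(Y_{t-j}=o)\,\rho_v\,\check{\mathbb P}_v(\tau_o=j)\ge\frac{\rho_v}4. \tag{C.2}$$

Starting from $v$, the expected number of visits to $v$ before $\tau_o$ is at most $t\pi(v)/2\le t\rho_v/2$, by (C.1). The next $t$ steps contribute at most $t\rho_v$. Thus
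$$\mathbb E_o\big[N_v\mathbf 1\{Y_t=v\}\big]=\sum_{j<t}\mathbb P_o(Y_j=v)\,\mathbb P_v(Y_{t-j}=v)\le\tfrac32t\rho_v^2.$$
Also $\alpha_v\mathbb P_o(Y_t=v)\le t\rho_v^2$. By Cauchy–Schwarz and (C.2), the required expectation is at least $(\rho_v/4)^2/(\tfrac52t\rho_v^2)=1/(40t)$. ∎

**Lemma C.5 (Beta uncertainty).** *If $\vartheta\sim\mathrm{Beta}(a,b)$ with $a,b\ge1$, then $\mathbb E\,d(\vartheta\|q)\ge1/(3(a+b))$ for every $q$.*

*Proof.* The minimum is attained at $q=a/(a+b)$. Let $\psi$ be the digamma function and put $\varphi(x)=\psi(x+1)-\log x$. The minimum value is
$$\frac{a\varphi(a)+b\varphi(b)}{a+b}-\varphi(a+b).$$
The standard bounds $\frac1{2x}-\frac1{12x^2}\le\varphi(x)\le\frac1{2x}$ make this at least $(\frac5{12}+\frac5{12}-\frac12)/(a+b)$. ∎

*Proof of Theorem C.1.* Fix $v\ne o$. By Lemma C.3 and Markov's inequality, the three conditions
$$\sum_{u\ne o}\rho_u\le\frac12,\qquad\sum_{f\in\Gamma_v}\frac{\pi(o)}{z_f}\le5A,\qquad\frac{\alpha_v}{\rho_v}\le20A$$
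fail with $\mathbb D$-probabilities at most $96e/2000$, $e/20$, and $e/20$. They therefore hold together with probability at least $1/2$. On that event, $\pi(o)\ge2/3$ and $r\le7.5A$. Since $t\ge30A$, Lemma C.4 applies. Summing over the $K$ choices of $v$ gives
$$\mathbb E_{\mathbb D}\mathbb E_o\frac1{\alpha_{Y_t}+N_{Y_t}}\ge\frac K{80\,t}. \tag{C.3}$$

To cancel the stationary initial factor, use the prior
$$\Pi(d\theta):=\frac{\mathbb D(d\theta)}{Z\,\pi(o)},\qquad Z:=\mathbb E_{\mathbb D}\frac1{\pi(o)}\le1+\frac{48e}{2000}\le\frac54.$$
Since $t\ge L$, the word $X_1^t$ determines $Y_t$. The prediction target is therefore the probability $\theta(Y_t,1)$ of the edge labeled $1$ at $Y_t$. Keeping only the event $Y_0=o$, we obtain
$$\int\mathcal R_t(q,P_\theta)\,\Pi(d\theta)\ge\frac1Z\,\mathbb E_{\mathbb D}\mathbb E_o\,d\big(\theta(Y_t,1)\,\|\,q(X_1^t)\big).$$
In the experiment on the right, the posterior of $\theta(Y_t,1)$ given $X_1^t$ is a beta law. Its parameters are at least $4$ and sum to $\alpha_{Y_t}+N_{Y_t}$. Lemma C.5 and (C.3) give the lower bound $\frac45\cdot\frac13\cdot\frac K{80t}=\frac K{300t}$. ∎

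*Proof of Theorem 2.2(ii).* Take $L=L_n$ and $K=\lfloor n/(120000L_n)\rfloor$, so that $K\le S(L_n)$. If $K\ge1$, Theorem C.1 gives Bayes risk at least $c/L_n$ at every time $t\in[n/2,n]$.

If $K=0$, use iid Bernoulli processes with a uniform parameter. These belong to $\mathcal P(\mathcal T)$. Lemma C.5 gives Bayes risk at least $1/(3(t+2))\ge c/L_n$ at the same times.

Taking $t=n$ bounds $\mathfrak R_n$. For any assignment $Q$, the KL chain rule writes $D_{\rm KL}(P^n\|Q)$ as the sum of its prediction risks at times $0,\dots,n-1$. Averaging over the prior and keeping the $\lfloor n/2\rfloor$ terms with $t\ge n/2$ bounds $\mathfrak D_n$. ∎

## D The entropy limit

*Proof of Theorem 2.3.* In (4.1), divide by $n$, let $n\to\infty$, and then let $L\to\infty$. By Lemma 4.1, the worst-case risk of $\widehat q_n$ has limit superior at most $h:=h(\mathcal T)$. It remains to prove the lower bound when $\mathcal T$ is infinite.

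Put $m=n^3$, and draw $W$ uniformly from $\mathcal T_m$. Let $P'_W$ be the periodic process that repeats $W$, with an independent uniform phase. This process need not lie in $\mathcal P(\mathcal T)$, so we project it onto the model.

Form the context graph of the stable tree $\mathcal T_{<n+1}$ as in Appendix C. Under $P'_W$, the joint law of the current vertex and the next symbol is a circulation of total mass one. Let $P_W\in\mathcal P(\mathcal T)$ be the label process of the stationary Markov chain with that edge law.

For $u\in\mathcal T_n$, the past ends in $u$ exactly when the current vertex ends in $u$. Hence $P_W(ua)=P'_W(ua)$ for both symbols $a$. Under $P_W'$, the word $X_1^n$ is a factor of $W$, and thus belongs to $\mathcal T_n$, with probability at least $1-n/m$. The two laws of $X_1^{n+1}$ are therefore within total variation distance $n^{-2}$.

The Bayes risk for the prior $P_W$ is
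$$\mathsf H(X_{n+1}\mid X_1^n)-\mathsf H(X_{n+1}\mid X_1^n,W), \tag{D.1}$$
where $\mathsf H$ is Shannon entropy. Two laws on at most $2^{n+1}$ points at distance at most $n^{-2}$ have entropies differing by $O(1/n)$. Applying this with and without conditioning on $W$, we may evaluate (D.1) under $P'_W$ with error $o(1)$.

Given $W$, the periodic process has at most $m$ realizations. Its conditional entropies decrease with the length of the past, so
$$\mathsf H(X_{n+1}\mid X_1^n,W)\le\frac{\log m}{n+1}.$$
Conditioning on the phase instead gives
$$\mathsf H(X_{n+1}\mid X_1^n)\ge\frac1m\sum_{j=n+1}^m\mathsf H(W_j\mid W_1^{j-1})\ge\frac{\log p(m)-n\log2}m\ge h-o(1).$$
Thus $\liminf_n\mathfrak R_n(\mathcal T)\ge h$. ∎

## E The spectrum and the role of stability

*Proof of Corollary 2.4.* Theorem 2.2 gives $-\log\mathfrak R_n=\log L_n+O(\log\log n)$, and $L_n\to\infty$. When $g$ is finite,
$$n\le L_nS(L_n)\le L_n^{g+1+o(1)}.$$
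For any $g$, the choice $n=LS(L)$ gives $L_n\le L$. Taking $L$ along a sequence that realizes $g$ proves $\liminf_n\log L_n/\log n=1/(g+1)$.

Finite trees have $g=0$. For an infinite set of words closed under factors, either $p$ is bounded or $p(\ell)\ge\ell+1$ for every $\ell$ [2]. In the first case $S(L)\ge L$ and $g=1$. In the second case $S(L)\ge L^2/2$ and $g\ge2$. Together with Theorem 2.2(ii), this proves the two stated lower bounds and excludes all other exponents.

The tree $\{\varnothing\}$, the all-zero words, the words with at most one $1$, and the full tree realize $g=0,1,2,\infty$, respectively. For the remaining values, fix an integer $r\ge1$ and $\delta\in(0,1]$. Let $\mathcal T$ contain all words with at most $r$ ones, together with the words with exactly $r+1$ ones whose first two ones are at a distance in $\{\lfloor j^{1/\delta}\rfloor:j\ge1\}$.

This set is closed under factors and under appending $0$. There are $\Theta(\ell^\delta)$ allowed distances below $\ell$, so $p(\ell)=\Theta(\ell^{r+\delta})$. The tree is regular and has $g=r+\delta+1$. These values cover $(2,\infty)$. ∎

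**Proposition E.1 (Stability is needed).** *There is a context tree with $p(\ell)=1$ for every $\ell$, and hence $L_n=\lceil\sqrt n\rceil$, on which $\widehat q_n$ has worst-case risk $O(\log^2n/n)$.*

*Proof.* Draw a left-infinite sequence of fair bits. Let $w_m$ be its suffix of length $m$, and put $\mathcal T=\{w_m:m\ge0\}$.

Set $k=\lceil3\log_2m\rceil$. The probability that $w_k$ occurs in $w_m$ other than at the end is at most $m2^{-k}\le m^{-2}$. Outside that event, (4.1) applied to the finite tree $\mathcal T_{<k}$ gives
$$M_{\mathcal T}(w_m)=M_{\mathcal T_{<k}}(w_m)\le e^{C\log^2m}\,Q_m(w_m).$$
Since $\mathbb E\,Q_m(w_m)=2^{-m}$, Markov's inequality and the Borel–Cantelli lemma show that, almost surely, $M_{\mathcal T}(w_m)\le2^{-m/2}$ for all large $m$. Fix such a sequence.

Take $L=\lceil4\log_2n\rceil$ with $n$ large. Every $P\in\mathcal P(\mathcal T)$ has $P^L(w_L)\le n^{-2}$, so $w_L$ occurs in $X_1^n$ with probability at most $1/n$. If it does not occur, then $M_{\mathcal T}(X_1^n)=M_{\mathcal T_{<L}}(X_1^n)$ and the regret is $O(\log^2n)$. If it does, the regret is $O(\sqrt n\log n)$ by Theorem 2.2(i). Lemma 4.1 completes the proof. ∎
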